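# NESTED ROW PROJECTIONS: HOW MANY V-RP TRANSFORMATIONS ORTHOGONALIZE A MATRIX?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The row projection method V-RP of Bramley and Sameh replaces a nonsingular $N\times N$ matrix $A$ by one whose block rows are partly orthogonalized against each other. This paper examines what happens when that transformation is applied repeatedly to its own output, in exact arithmetic. If $\kappa(A^TA)\le\kappa$ with $\kappa\ge3$, then for every row partitioning $O(\log\kappa\,\log(N\log\kappa))$ rounds reduce the condition number of the system matrix to at most 2, and convergence thereafter is quadratic. Single row partitionings attain this order when $N$ is large and $\kappa$ is bounded by a fixed power of $N$. In that range the worst case is $\Theta(\log\kappa\,\log N)$ rounds.

The upper bound also applies to policy iteration for the discrete time linear quadratic regulator with positive definite weights. From any stabilizing gain, the number of steps needed is at most a product of two logarithms of the problem parameters.

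**Key Words.** row projection methods, Kaczmarz, SSOR, orthogonalization, spectral factorization, policy iteration

## 1. Introduction.

Row projection (RP) methods solve a nonsingular system $Ax=b$ by partitioning $A\in\Re^{N\times N}$ into block rows, $A^T=[A_1,\ldots,A_m]$, and computing with the orthogonal projectors $P_i=Q_iQ_i^T$, where $A_i=Q_iU_i$ is a QR decomposition. Bramley and Sameh [2] explain the behaviour of these methods by the amount of orthogonalization each performs. The Cimmino method (CIMM) orthogonalizes only within blocks. Their method V-RP, which extends a single row construction of Björck and Elfving [1], also makes one sweep between blocks. It replaces $A$ by the matrix $\tilde A$ given by

$$\tilde A^T=[\,Q_1,\ (I-P_1)Q_2,\ \ldots,\ (I-P_1)\cdots(I-P_{m-1})Q_m\,]\tag{1}$$

and applies conjugate gradients to $\tilde A\tilde A^T$, which has the same spectrum as the symmetrized Kaczmarz system.

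The orthogonalization in (1) is only partial, and [2] argues that it weakens as $m$ grows. However, $\tilde A$ is again a nonsingular matrix with the same partitioning, so (1) can be applied to it in turn. Call each application a *round*. How many rounds are needed to finish the job? It is easy to see that $m-1$ rounds make the blocks exactly orthogonal. The question is whether far fewer give a well conditioned system.

Related work falls into three groups. The first analyzes a single sweep; see Meany [8] and, for recent bounds, Yu and Diakonikolas [13]. Examples of Oswald [9] and of Sun and Ye [11] show that a sweep can be slower than the condition number suggests, by a factor growing with $N$. Bounds for one sweep therefore do not show that the condition number stays under control over many rounds.

The second group concerns Newton's method for factorization. As shown below, repeating (1) is the finite counterpart of Wilson's spectral factorization algorithm [12] and of the policy iteration of Kleinman [7] and Hewer [6]. These methods converge globally and, in the end, quadratically. For the initial phase, Fazel, Ge, Kakade and Mesbahi [4] bound the number of policy iteration steps by a logarithm times the norm of the accumulated state covariance under the optimal gain. That bound grows like the time constant of the optimal closed loop, not like its logarithm.

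The third group, due to Steinerberger [10] and Detherage and Shah [3], orthogonalizes a matrix by projecting randomly chosen rows against each other. The use of volume to measure progress appears in [3], and volume is used here as well.

This paper shows that the number of rounds is governed by a product of two logarithms. Section 3 proves that each round removes a fraction of order at least $1/\log\kappa$ of the logarithmic volume deficit. Section 4 shows that for certain banded Toeplitz matrices $AA^T$, each fixed factor gained in the condition number costs on the order of $\log N$ rounds. Section 5 carries the upper bound over to policy iteration. To the author's knowledge, neither the polylogarithmic upper bounds nor the lower bound has appeared before.

## 2. The Nested Method.

**2.1. One Round.** Put $T_0=I$ and $T_k=(I-P_1)\cdots(I-P_k)$, so that $\tilde A_i=T_{i-1}Q_i$. The nested method is

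$$A^{(0)}=A,\qquad A^{(t+1)}=\widetilde{A^{(t)}},\qquad W_t=A^{(t)}(A^{(t)})^T .$$

Thus $W_0$ has the spectrum of the normal equations and $W_1$ is the V-RP system matrix. A tilde on any quantity means that it is formed from $\tilde A$. The symbol $\preceq$ denotes the semidefinite order, and $P_{\mathcal S}$ is the orthogonal projector onto $\mathcal S$.

Define the leading and trailing subspaces

$$\mathcal F_k=\mathrm{range}[A_1,\ldots,A_k],\qquad \mathcal E_k=\mathrm{range}[A_{k+1},\ldots,A_m].$$

Since $T_ky-y\in\mathcal F_k$ for every $y$, the matrix $\tilde A^T$ equals $[Q_1,\ldots,Q_m]$ times a block unit upper triangular matrix. In particular $\tilde{\mathcal F}_k=\mathcal F_k$.

Let $G=[Q_i^TQ_j]$, which has the spectrum of the CIMM matrix $P_1+\cdots+P_m$. Block elimination in the two natural orders gives

$$\det G=\prod_{i=1}^m\det(I-Q_i^TP_{\mathcal F_{i-1}}Q_i)=\prod_{i=1}^m\det(I-Q_i^TP_{\mathcal E_i}Q_i).\tag{2}$$

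The *volume deficit* $\Phi(A)=-\ln\det G$ is therefore nonnegative, and it vanishes only when the block rows are mutually orthogonal. The following fact is a form of Meany's inequality [8].

FACT 2.1. *The eigenvalues of $\tilde W=\tilde A\tilde A^T$ lie in $(0,1]$ and their product is $e^{-\Phi(A)}$. Hence $\kappa(\tilde W)\le e^{\Phi(A)}$.*

*Proof.* Summing $T_{i-1}P_iT_{i-1}^T=T_{i-1}T_{i-1}^T-T_iT_i^T$ over $i$ gives $\tilde A^T\tilde A=I-T_mT_m^T\preceq I$. The triangular factor above has determinant 1, so $\det\tilde W=\det G$. □

**2.2. A Quantity That Never Increases.** Let $\beta(A)$ be the least $\beta\ge1$ such that

$$\|y\|\le\beta\,\mathrm{dist}(y,\mathcal F_k)\qquad\text{for all } y\in\mathcal E_k,\quad 1\le k<m.\tag{3}$$

This is the reciprocal of the sine of the smallest angle between $\mathcal F_k$ and $\mathcal E_k$, over all $k$. Expanding vectors in the columns of $A^T$, or of $[Q_1,\ldots,Q_m]$, shows that

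$$\beta(A)^2\le\min\{\kappa(A^TA),\,\kappa(G)\}.$$

By (3), $I-Q_i^TP_{\mathcal F_{i-1}}Q_i\succeq\beta^{-2}I$, so (2) gives

$$\Phi(A)\le 2N\ln\beta(A).\tag{4}$$

The next fact is a geometric version of the monotonicity of policy iteration [6, 7].

FACT 2.2. *$\beta(\tilde A)\le\beta(A)$. The block rows of $A^{(m-1)}$ are mutually orthogonal.*

*Proof.* For $i>k$, write $\tilde A_i=T_kB_i$ with $B_i=(I-P_{k+1})\cdots(I-P_{i-1})Q_i$. The $B_i$ arise from $Q_{k+1},\ldots,Q_m$ by a block unit triangular transformation, so they span $\mathcal E_k$. Thus $\tilde{\mathcal E}_k=T_k\mathcal E_k$. Multiplication by $T_k$ preserves the distance to $\mathcal F_k$ and does not increase the norm, which proves the first claim.

Suppose $\mathcal E_j\perp\mathcal F_j$ for all $j<k$. Then the first $k$ blocks are mutually orthogonal. Hence $T_j=I-P_{\mathcal F_j}$, and so $\tilde{\mathcal E}_j\perp\mathcal F_j$, for all $j\le k$. Induction gives the second claim. □

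**2.3. Connection with Newton's Method.** Suppose $m=N$ and the rows have unit length, so that $AA^T=I+L+L^T$ with $L$ strictly lower triangular. Then $\tilde A=(I+L)^{-1}A$. The matrix $I+L$ is also the Newton iterate for the Cholesky equation $XX^T=AA^T$ from the starting value $X=I$. The nested method is therefore Newton's method for the Cholesky factor, with a diagonal rescaling before each step. Equivalently, it is repeated symmetric Gauss-Seidel preconditioning.

The scalar Newton iteration for a square root suggests that $O(\log\kappa)$ rounds should be enough. The next two sections show that a second logarithm suffices and is needed.

## 3. An Upper Bound on the Number of Rounds.

Each eigenvalue $\nu$ of $\tilde W$ contributes $\ln(1/\nu)$ to the deficit, and a round will be seen to remove at least $1-\nu$. Progress could thus be slow only if most of the deficit came from extremely small eigenvalues. The following inequality rules this out. It is a matrix analogue of the improved integrability of weights having a positive angle between past and future [5].

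THEOREM 3.1. *If $\beta(A)\le\beta$, then $I\preceq (G^{-1})_{ii}\preceq4\beta^2I$ for every $i$, and*

$$\mathrm{tr}(G^{-1})-N\le16\beta^4\,\Phi(A).$$

*Proof.* Let $C_i=Q_i^TP_{\mathcal F_{i-1}+\mathcal E_i}Q_i$. Taking a Schur complement gives $(G^{-1})_{ii}=(I-C_i)^{-1}$.

By (3), the oblique projector $\Pi_k$ onto $\mathcal E_k$ along $\mathcal F_k$ has norm at most $\beta$. The difference $\Pi_{i-1}-\Pi_i$ fixes $\mathrm{range}(A_i)$ and annihilates $\mathcal F_{i-1}+\mathcal E_i$. Hence a unit vector in $\mathrm{range}(A_i)$ is at distance at least $1/(2\beta)$ from $\mathcal F_{i-1}+\mathcal E_i$. This proves the first claim, and it gives

$$\mathrm{tr}\big((G^{-1})_{ii}-I\big)=\mathrm{tr}\big(C_i(I-C_i)^{-1}\big)\le4\beta^2\,\mathrm{tr}\,C_i .$$

Since $\mathcal E_i\subset\mathcal E_{i-1}$, the largest cosine $c$ between $\mathcal F_{i-1}$ and $\mathcal E_i$ satisfies $1-c\ge(1-c^2)/2\ge1/(2\beta^2)$. The nonzero eigenvalues of $P_{\mathcal F_{i-1}}+P_{\mathcal E_i}$ are at least $1-c$. Therefore

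$$C_i\preceq2\beta^2\big(Q_i^TP_{\mathcal F_{i-1}}Q_i+Q_i^TP_{\mathcal E_i}Q_i\big).$$

Applying $x\le-\ln(1-x)$ to each of the products in (2) now gives $\sum_i\mathrm{tr}\,C_i\le4\beta^2\Phi(A)$. □

THEOREM 3.2. *If $\beta(A)\le\beta$, then*

$$\Phi(\tilde A)\le\min\Big\{\Big(1-\frac1{8\ln 2\beta}\Big)\Phi(A),\ \ \frac12\Phi(A)^2\Big\}.$$

*Proof.* Write $\Phi=\Phi(A)$ and $\tilde\Phi=\Phi(\tilde A)$. Let $\nu_j$ be the eigenvalues of $\tilde W$, and put $\mu=\sum_j(1-\nu_j)$. If $\mu=0$ there is nothing to prove.

Factor $\tilde W=U^T\tilde GU$ with $U=\mathrm{diag}(\tilde U_1,\ldots,\tilde U_m)$. Then $D=U^TU$ is the block diagonal part of $\tilde W$. Because $\|v\|\ge\|T_{i-1}Q_iv\|\ge\mathrm{dist}(Q_iv,\mathcal F_{i-1})\ge\|v\|/\beta$, it satisfies $\beta^{-2}I\preceq D\preceq I$. By Fact 2.1,

$$\Phi-\tilde\Phi=-\ln\det D\ \ge\ \mathrm{tr}(I-D)=\mu.\tag{5}$$

Put $x_j=-\ln\nu_j\ge0$, so that $\Phi=\sum x_j$. Then (5) gives

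$$\tilde\Phi\le\sum_j(x_j-1+e^{-x_j})\le\tfrac12\sum_jx_j^2\le\tfrac12\Phi^2,$$

which is the quadratic bound.

For the linear bound, write

$$\tilde W^{-1}-I=U^{-1}(\tilde G^{-1}-I)U^{-T}+(D^{-1}-I).$$

By Fact 2.2, Theorem 3.1 applies to $\tilde A$ with the same $\beta$. The diagonal blocks of $\tilde G^{-1}-I$ are positive semidefinite, so taking traces and using (5) gives

$$\sum_j\frac{1-\nu_j}{\nu_j}\le16\beta^6\tilde\Phi+\beta^2\mu\le16\beta^6\Phi.\tag{6}$$

For $0<\nu\le1$ one has $\ln(1/\nu)\le(1-\nu)\big(1+\ln(1/\nu)\big)$. Sum this over the eigenvalues, apply Jensen's inequality with the weights $(1-\nu_j)/\mu$, and use (6):

$$\frac\Phi\mu\le1+\sum_j\frac{1-\nu_j}{\mu}\ln\frac1{\nu_j}\le1+\ln\Big(16\beta^6\,\frac\Phi\mu\Big).$$

Set $s=\Phi/\mu$. Since $\ln s\le\ln4-1+s/4$, it follows that $\frac34s\le\ln(64\beta^6)$. That is, $\mu\ge\Phi/(8\ln2\beta)$, and (5) completes the proof. □

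COROLLARY 3.3. *Let $\beta=\beta(A)$ and $0<\epsilon\le1$. For every row partitioning, $\kappa(W_t)\le e^\epsilon$ whenever*

$$t\ \ge\ 8\ln(2\beta)\,\ln(2N\ln2\beta)+\log_2\log_2(2/\epsilon)+3 .$$

*Moreover $\kappa(W_t)\le4m\beta^4$ for all $t\ge1$.*

*Proof.* By Fact 2.2, Theorem 3.2 applies in every round with the same $\beta$. By (4), the deficit is at most 1 after $\lceil8\ln(2\beta)\ln(2N\ln2\beta)\rceil$ rounds. After $j$ more rounds it is at most $2\cdot2^{-2^j}$. One further round and Fact 2.1 give the first claim.

For the second, in the notation of the previous proof,

$$\|\tilde W^{-1}\|\le\beta^2\|\tilde G^{-1}\|\le\beta^2\sum_i\|(\tilde G^{-1})_{ii}\|\le4m\beta^4,$$

while $\|\tilde W\|\le1$. □

## 4. A Matching Lower Bound.

The factor $\ln N$ above comes from using a determinant, and might appear to be an artifact of the proof. It is not.

THEOREM 4.1. *There is an absolute constant $N_0$ with the following property. For $N\ge N_0$ and $1<\kappa\le N^{1/200}$ there is an $N\times N$ matrix $A$ with $\kappa(A^TA)\le\kappa$ such that, with $m=N$,*

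$$\kappa(W_t)\ \ge\ 0.9\,\kappa\,\exp\Big(-\frac{400\,t}{\ln N}\Big)\qquad\text{for all }t\ge0 .$$

The idea is as follows. For a Toeplitz matrix, each round multiplies an approximate spectral factor by a function with positive real part, and so turns its phase by less than $\pi/2$. When the symbol has a sharp jump of ratio $\kappa$, the true factor has a phase of order $\log\kappa\,\log N$ near the jump. The proof occupies Sections 4.1–4.4.

**4.1. Test Matrices.** Let $n=\lfloor N^{1/20}\rfloor$, so that $\kappa\le n^{1/8}$ for large $N$. Throughout this section $n$ is sufficiently large, and all estimates are uniform in $\kappa$ and $t$. Integrals are means over the unit circle $z=e^{\mathrm i\phi}$, and $\hat g(j)$ is the $j$th Fourier coefficient of $g$.

Let $\chi$ be the indicator function of $|\phi|<\pi/2$, and let $\chi_n$ be its Fejér mean, with $\hat\chi_n(j)=(1-|j|/n)_+\,\hat\chi(j)$. Define

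$$f=1+(\kappa-1)\chi_n .$$

This is an even trigonometric polynomial of degree less than $n$, with $1\le f\le\kappa$. Since $|\hat\chi(j)|\le1/(\pi|j|)$, Parseval's identity gives $\int(\chi_n-\chi)^2\le1/n$. The logarithm is 1-Lipschitz on $[1,\infty)$, and hence

$$\Big(\int(\ln f-\chi\ln\kappa)^2\Big)^{1/2}\le\kappa\,n^{-1/2}.\tag{7}$$

Choose any $A$ with $AA^T=[\hat f(i-j)]_{i,j=1}^N$. Then $\kappa(A^TA)\le\kappa$. The matrices $W_t$ depend only on inner products of rows. The rows may therefore be identified with the functions $a_i=z^{-i}$ under the inner product $\langle x,y\rangle=\int x\bar yf$, whose norm is denoted by $\|\cdot\|$.

**4.2. The Stationary Iteration.** Starting from $\theta_0=1$, define

$$g_t=\frac f{|\theta_t|^2},\qquad\sigma_t^2=\int g_t,\qquad p_t(z)=\sigma_t^{-2}\sum_{j\ge0}\hat g_t(j)z^j,\qquad\theta_{t+1}=\theta_t\,p_t.\tag{8}$$

On the circle,

$$2\,\mathrm{Re}\,p_t=1+g_t/\sigma_t^2.\tag{9}$$

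By induction, $p_t$ and $\theta_t$ are analytic and nonzero on a neighborhood of the closed disc, have real coefficients, and equal 1 at the origin. Also $\mathrm{Re}\,p_t>1/2$ on the disc. Up to a rescaling between steps, (8) is Wilson's algorithm [12], and the degree bound below is his.

Write $[\psi]_k$ for the Taylor polynomial of $\psi$ of degree $k$, and let $\rho=1+n^{-4}$.

FACT 4.2. *For every $t$ the following hold.*

*(a) Removing from $1/\theta_t$, one after another, its components along $z/\theta_t,\ldots,z^\ell/\theta_t$ yields $[1/p_t]_\ell/\theta_t$.*

*(b) $1\le\sigma_t\le\sqrt\kappa$.*

*(c) $\theta_t$ is a polynomial of degree at most $n$, and $n^{-1}\le|\theta_t(z)|\le n^2$ for $|z|\le\rho$.*

*Proof.* Fix $k\ge0$. Start from $[\theta_t]_k/\theta_t$ and successively remove the components along $z^j/\theta_t$ for $j=k+1,k+2,\ldots$. After step $j$ the vector is $[b]_j/\theta_t$, where $b=\sum b_lz^l$ is a power series with $[b]_k=[\theta_t]_k$. The orthogonality imposed at step $j$ reads

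$$\sum_{l\le j}b_l\,\hat g_t(j-l)=0 .$$

So the coefficients of $bp_t$ beyond degree $k$ vanish, and $bp_t=[\theta_{t+1}]_k$. Taking $k=0$ gives (a).

For general $k$ the vectors converge to $[\theta_{t+1}]_k/\theta_{t+1}$, and their norms do not increase. By induction on $t$,

$$\|[\theta_t]_k/\theta_t\|\le\|1\|\le\sqrt\kappa\qquad\text{for all }k\text{ and }t.\tag{10}$$

The case $k=0$ says that $\sigma_t\le\sqrt\kappa$. Also $\sigma_t^2\ge\int|\theta_t|^{-2}\ge|\theta_t(0)|^{-2}=1$, which proves (b). Subtracting consecutive vectors in (10) and using $\|z^k/\theta_t\|=\sigma_t\ge1$ shows that every Taylor coefficient of $\theta_t$ has modulus at most $2\sqrt\kappa$.

By (9), on the circle

$$\theta_{t+1}=\theta_t+\big(f/\sigma_t^2-\theta_t\overline{\theta_{t+1}}\big)\big/\,\overline{\theta_t}.$$

If $\deg\theta_t\le n$, the right side has no frequency above $n$, and so $\deg\theta_{t+1}\le n$. The coefficient bound then gives $|\theta_t|\le n^2$ and $|\theta_t'|\le n^3/2$ for $|z|\le\rho$.

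Finally, (9) implies $|p_t|^2\ge g_t/\sigma_t^2$ on the circle. Thus $|\theta_{t+1}|^2\ge f/\sigma_t^2\ge1/\kappa$ there. Since $\theta_{t+1}$ has no zeros in the disc, the same bound holds on the whole disc, and it is trivial for $\theta_0$. The derivative bound extends it to $|\theta_t|\ge\kappa^{-1/2}-1/(2n)\ge1/n$ for $|z|\le\rho$. □

**4.3. The Phase Obstruction.**

FACT 4.3. *For every $t$,*

$$\frac{\max g_t}{\min g_t}\ge(1-o(1))\,\kappa\,\exp\Big(-\frac{2\pi^2t}{\ln n}\Big).$$

*Proof.* Let $r=1-n^{-1/2}$. For a real function $v$ on the circle define

$$\Lambda(v)=\int\omega v,\qquad\omega=\mathrm{Im}\,\frac{z+\mathrm ir}{z-\mathrm ir}=\frac{2r\cos\phi}{1-2r\sin\phi+r^2}.$$

The kernel $\omega$ has mean zero and is positive exactly where $\chi=1$. Direct calculation gives

$$q:=\Lambda(\chi)=\frac1\pi\ln\frac{1+r}{1-r}\ge\frac{\ln n}{2\pi},\qquad\int\omega^2=\frac{2r^2}{1-r^2}\le2\sqrt n .$$

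It follows that $\Lambda(v)\le q(\max v-\min v)$ for every $v$. By (7) and the Cauchy-Schwarz inequality,

$$\Lambda(\ln f)\ge q\ln\kappa-\sqrt2\,n^{-1/8}.$$

The Schwarz integral formula and $\mathrm{Re}\,p_s>0$ give

$$\Lambda(\ln|\theta_t|^2)=2\sum_{s<t}\arg p_s(\mathrm ir)\le\pi t .$$

Subtracting, and using $\ln g_t=\ln f-\ln|\theta_t|^2$, yields

$$q\ln\frac{\max g_t}{\min g_t}\ \ge\ q\ln\kappa-\sqrt2\,n^{-1/8}-\pi t .$$

Division by $q$ gives the result. □

**4.4. Return to Finite Matrices.** It remains to show that, away from its first rows, the finite iteration follows the stationary one. Define

$$u_i^{(0)}=a_i,\qquad u_i^{(t+1)}=(I-P_1)\cdots(I-P_{i-1})u_i^{(t)},$$

where $P_j$ now projects onto $u_j^{(t)}$. For $t\ge1$, row $i$ of $A^{(t)}$ is $u_i^{(t)}/\|u_i^{(t-1)}\|$. The stationary counterpart of $u_i^{(t)}$ is $s_i^{(t)}=z^{-i}/\theta_t$, which has norm $\sigma_t$. Let $\ell=2n^7$.

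FACT 4.4. *If $t\le n$ and $t\ell<i\le N$, then $\|u_i^{(t)}-s_i^{(t)}\|\le e^{-n}$.*

*Proof.* Let $\delta_t$ be the maximum of the left side over $t\ell<i\le N$, so that $\delta_0=0$. Fix $i>(t+1)\ell$ and let $S_j$ project onto $s_j^{(t)}$. Put

$$v=(I-P_{i-\ell})\cdots(I-P_{i-1})u_i^{(t)},\qquad w=(I-S_{i-\ell})\cdots(I-S_{i-1})s_i^{(t)}.$$

Since $\|s_j^{(t)}\|\ge1$, one has $\|P_j-S_j\|\le\delta_t$ for the indices involved. Therefore

$$\|v-w\|\le(1+\ell\sqrt\kappa)\,\delta_t\le n^8\delta_t .$$

By Fact 4.2(a), $w=z^{-i}[1/p_t]_\ell/\theta_t$. Define also $y=z^{-i}[1/\theta_{t+1}]_{\ell/2}$. By Fact 4.2(c), the functions $1/p_t=\theta_t/\theta_{t+1}$ and $1/\theta_{t+1}$ are bounded by $n^3$ for $|z|\le\rho$. By Cauchy's estimates, their Taylor remainders beyond degree $n^7$ are at most $n^7\rho^{-n^7}\le n^7e^{-n^3/2}$ on the circle. Thus both $w$ and $y$ are within $e^{-n^2}$ of $s_i^{(t+1)}$.

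The vector $y$ is a combination of $a_{i-\ell/2},\ldots,a_i$. Since $\deg f<n$, it is orthogonal to $a_1,\ldots,a_{i-\ell-1}$. Hence the contraction $T=(I-P_1)\cdots(I-P_{i-\ell-1})$ fixes $y$. As $u_i^{(t+1)}=Tv$,

$$\|u_i^{(t+1)}-s_i^{(t+1)}\|\le\|v-y\|+\|y-s_i^{(t+1)}\|\le n^8\delta_t+3e^{-n^2}.$$

Consequently $\delta_t\le3t\,n^{8t}e^{-n^2}\le e^{-n}$ for $t\le n$. □

*Proof of Theorem 4.1.* For $t>n$ the asserted bound is less than 1, so assume $t\le n$. Let $h=n^{18}$, and consider the principal submatrix of $W_t$ with indices $n\ell<i\le n\ell+h$. These indices do not exceed $N$.

By Fact 4.4, the entries of this submatrix differ by $O(ne^{-n})$ from those of $\sigma_{t-1}^{-2}H$, where $H=[\hat g_t(i-j)]$ is the Toeplitz matrix of order $h$, and $\sigma_{-1}=1$. The difference has norm $O(n^{19}e^{-n})$. This is negligible compared with $\sigma_{t-1}^{-2}\min g_t\ge n^{-5}$.

The function $g_t(z)=f(z)/\big(\theta_t(z)\theta_t(1/z)\big)$ is analytic and bounded by $n^4$ for $1/\rho\le|z|\le\rho$. Hence $\sum_j|j|\,|\hat g_t(j)|\le4n^{12}$. The Rayleigh quotient of $H$ at the vector $(e^{-\mathrm ij\phi})_j$ is the Fejér mean of $g_t$ of order $h$. It differs from $g_t(e^{\mathrm i\phi})$ by at most $4n^{12}/h=4n^{-6}$, whereas $\min g_t\ge n^{-4}$. By eigenvalue interlacing,

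$$\kappa(W_t)\ge(1-o(1))\,\frac{\max g_t}{\min g_t}.$$

Now apply Fact 4.3, noting that $2\pi^2/\ln n\le400/\ln N$ for large $N$. □

**4.5. The Worst Case.** Let $t^*(N,\kappa)$ be the least $t$ such that $\kappa(W_t)\le2$ for every $N\times N$ matrix with $\kappa(A^TA)\le\kappa$ and every row partitioning.

COROLLARY 4.5. *For each fixed $C\ge1$, all sufficiently large $N$, and $3\le\kappa\le N^C$,*

$$t^*(N,\kappa)=\Theta(\log\kappa\,\log N),$$

*where the implied constants depend only on $C$.*

*Proof.* The upper bound is Corollary 3.3 with $\beta\le\sqrt\kappa$ and $\epsilon=1/2$. For the lower bound, apply Theorem 4.1 with $\kappa'=\min\{\kappa,N^{1/200}\}$, which is at least 3 for large $N$. This gives

$$t^*\ge\frac{\ln(0.45\kappa')\,\ln N}{400}\ge\frac{\ln\kappa'\,\ln N}{1600},$$

and $\ln\kappa'\ge(\ln\kappa)/(200C)$. □

## 5. Application to Policy Iteration.

The linear contraction factor in Theorem 3.2 depends on neither $N$ nor $m$, so it survives the passage to an infinite horizon. Consider the system $x_{k+1}=Fx_k+Bu_k$ with $d$ inputs and cost $\sum_k(x_k^TMx_k+u_k^TRu_k)$, where $M$ and $R$ are positive definite. Put $H(X)=R+B^TXB$.

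Given a stabilizing feedback $u=-K_tx$ with cost matrix $X_t$, policy iteration takes

$$K_{t+1}=H(X_t)^{-1}B^TX_tF .$$

Hewer [6] proved that if $K_0$ is stabilizing, then so is every $K_t$, and $X_t$ decreases in the semidefinite order to the optimal cost matrix $X_*$.

THEOREM 5.1. *Suppose $K_0$ is stabilizing, $X_0\preceq\beta^2X_*$ and $X_*\preceq\gamma M$, with $\beta,\gamma\ge1$. For $0<\epsilon\le1$, one has $X_{t+1}\preceq(1+\epsilon)X_*$ whenever*

$$t\ \ge\ 8\ln(2\beta)\,\ln\frac{2d\gamma\beta^4\ln2\beta}{\epsilon}.$$

*Proof.* Let $\varphi_t=\ln\det H(X_t)-\ln\det H(X_*)$, so that $0\le\varphi_0\le2d\ln\beta$. The first step is to show that

$$\varphi_{t+1}\le\Big(1-\frac1{8\ln2\beta}\Big)\varphi_t.\tag{11}$$

Fix $t$ and $m$. Consider the trajectories with $x_0=0$ and $u_k=-K_tx_k+v_k$, where $v_k=0$ for $k\ge m$. They form a Euclidean space of dimension $md$, with the cost as squared norm. Let the $i$th block $A_i$ consist of the responses to the $d$ coordinates of $v_{m-i}$.

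A trajectory $y\in\mathcal E_k$ follows $K_t$ from time $m-k$ onward. If $x$ is its state at that time and $c$ is the cost incurred earlier, then

$$\|y\|^2=c+x^TX_tx,\qquad\mathrm{dist}(y,\mathcal F_k)^2\ge c+x^TX_*x .$$

Since $X_t\preceq\beta^2X_*$, it follows that $\beta(A)\le\beta$.

Let $Y_j$ be the cost matrix for $j$ optimally chosen steps followed by $K_t$. Let $Y_j'$ be the cost matrix for $j$ steps of $K_{t+1}$ followed by $K_t$. The Gram matrix of $A_i$ is $H(X_t)$, and that of its component orthogonal to $\mathcal F_{i-1}$ is $H(Y_{i-1})$.

On a trajectory that follows $K_t$ from time $m-j$ onward, $I-P_j$ optimizes the input at that time, and so replaces it by $-K_{t+1}x_{m-j}$. The Gram matrix of $T_{i-1}A_i$ is therefore $H(Y_{i-1}')$. By (2),

$$\Phi(A)=\sum_{j<m}\ln\frac{\det H(X_t)}{\det H(Y_j)},\qquad\Phi(\tilde A)=\sum_{j<m}\ln\frac{\det H(Y'_j)}{\det H(Y_j)}.$$

Because $K_{t+1}$ is stabilizing, $Y_j'\to X_{t+1}$. Also $Y_j\to X_*$, since $Y_j$ lies between $X_*$ and the cost of $j$ steps of the optimal gain $K_*$ followed by $K_t$. Dividing the linear bound of Theorem 3.2 by $m$ and letting $m\to\infty$ proves (11).

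It remains to bound the cost in terms of $\varphi_t$. Write $\Delta=X_t-X_*$, $F_*=F-BK_*$, $H_t=H(X_t)$ and $H_*=H(X_*)$. Then

$$E:=K_{t+1}-K_*=H_t^{-1}B^T\Delta F_* .$$

The eigenvalues of $H_t^{-1}B^T\Delta B=I-H_t^{-1}H_*$ lie in $[0,\varphi_t]$. Using also $F_*^TX_*F_*\preceq X_*$,

$$E^TH_*E\preceq E^TH_tE\preceq\varphi_t\,F_*^T\Delta F_*\preceq\varphi_t\beta^2X_*\preceq\varphi_t\beta^2\gamma M .$$

Along any trajectory of $K_{t+1}$, completing the square gives

$$x_0^T(X_{t+1}-X_*)x_0=\sum_kx_k^TE^TH_*Ex_k\le\varphi_t\beta^2\gamma\;x_0^TX_{t+1}x_0 .$$

Thus $X_{t+1}-X_*\preceq\gamma\beta^4\varphi_tX_*$, and the result follows from (11). □

All four parameters $\beta$, $\gamma$, $d$ and $1/\epsilon$ enter only through logarithms. In particular, a slowly decaying optimal closed loop, which makes $\gamma$ large, costs only a logarithm, in contrast with the bound in [4].

## 6. Discussion and Summary.

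The description of V-RP in [2] as a partial orthogonalization can now be made quantitative. A round never decreases the smallest angle between leading and trailing block rows. It also removes at least the fraction $1/(8\ln2\beta)$ of the volume deficit, however many blocks there are. On the other hand, it turns the phase of a Toeplitz factor by only a bounded amount. Together these facts give the worst case $\Theta(\log\kappa\,\log N)$ in the range of Corollary 4.5.

The results assume exact arithmetic, and no numerical tests are reported. Repeated rounds generally destroy sparsity, so nesting is not proposed as a sparse solver. For a small number of blocks, such as the $m=9$ of [2], the finite termination in Fact 2.2 is the stronger statement. Theorem 4.1 is asymptotic, and its constants have not been optimized.

Three questions remain open: the leading constant, the worst case when $\kappa$ grows faster than every power of $N$, and whether $\log N$ can be replaced by $\log m$ for large blocks.
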